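# The Price of Design Jittering: A Sharp Sample-Size Threshold for 2D Stability Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** 2D Stability Selection adds Gaussian noise to the design before each Lasso fit, in order to exclude irrelevant variables that are correlated with the relevant ones (confounders). In expectation the noise is a ridge penalty. We show that it can need far more data than the penalty it imitates. We consider Gaussian designs with $p$ variables, $s$ relevant variables and half-samples of size $n$, where $s\ll n\ll p$. For uncorrelated relevant variables and one confounder, under regularity conditions, we find a threshold $n=2\Gamma\log(p/n)$ with $\Gamma$ explicit. Below it, the selection frequencies do not separate the relevant variables from the confounder by any fixed margin, for any data-independent choice of noise levels, penalties, weights and number of fits. Above it, a suitably tuned procedure recovers the support, provided that $p\gg n^2$ and $\log s=o(\log p)$. For well-conditioned models with bounded coefficients that a ridge penalty repairs with fixed margins, and for $p\ge s^2$, the worst-case sample size for a fixed separation margin has order $s^{3/2}\log p$. On a design that attains this order, the elastic net needs only $O(s\log p)$ observations. With three relevant variables, the ratio of the two sample sizes is already unbounded.

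**Keywords:** Stability Selection, Design Jittering, Elastic Net, Irrepresentable Condition, Sample Complexity, Random Polytopes

## 1 Introduction

### 1.1 Problem and approach

Stability Selection (Meinshausen and Bühlmann, 2010) can retain an irrelevant variable that violates the irrepresentable condition. Nouraie, Zhu and Muller (2026), henceforth NZM, call such a variable a *confounder*. Their remedy, 2D Stability Selection (2D-SS), adds noise to each half-sample design and averages the selections over a grid of noise levels. Noise of variance $\nu^2$ turns the expected Lasso objective into an elastic net with ridge weight $\nu^2$, and this ridge term can repair the irrepresentable condition.

NZM give sufficient sample sizes for one fit. Their dual-feasibility conditions have the usual order $s\log p$ when a bias term is small (their Theorem 7 and Remark 9). In their simulations, an elastic net without noise often recovers the support more reliably than 2D-SS. This paper asks whether a better analysis, a better grid or more replicates could make 2D-SS as efficient as the elastic net.

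A converse for one fit cannot answer this, because an aggregate can succeed when its members fail. We must control the selection of individual variables at every penalty, including penalties at which the fit nearly interpolates. Our tool is that many independent irrelevant variables impose a floor on the effective penalty. Jittering raises this floor, and once the floor passes the smallest coefficient, the weakest relevant variables are lost.

### 1.2 Contributions

The paper has three contributions, all for Gaussian designs.

*(i) The effective penalty.* Suppose that the relevant and correlated variables form a well-conditioned block of size much less than $n$, and that $p\gg n$. On this block, a jittered fit approximately solves the population elastic-net equations, with its $\ell_1$ penalty raised to an explicit floor (Theorem 1). This holds for every penalty and noise level.

*(ii) A sharp threshold.* For uncorrelated relevant variables and one confounder, under Assumption 1, every data-independent version of 2D-SS has vanishing separation margin below $2\Gamma\log(p/n)$. The constant is attained under additional conditions, which include $p\gg n^2$ (Theorem 2).

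*(iii) The worst-case order.* Order $s^{3/2}\log p$ suffices for all well-conditioned, bounded models that a ridge penalty repairs with fixed margins, with any number of confounders (Theorem 3). For $p\ge s^2$, this order cannot be improved (Corollary 1). Without a bound on the coefficients, no function of $s$ and $p$ can replace $\Gamma$ in the threshold (Corollary 2).

### 1.3 Motivating example

Take $s$ independent relevant variables, half with coefficient $1$ and half with coefficient $2$. Add a confounder that is uncorrelated with the response but has irrepresentable statistic $A$ of order $\sqrt s$. Section 3 gives such a design with condition number $3$.

A ridge weight $\nu^2$ changes the statistic to $A/(1+\nu^2)$, so repair needs $\nu^2\gtrsim\sqrt s$. A deterministic ridge of this size leaves the sample covariances with the response unchanged, and these have variance of order $s/n$. Noise of the same size multiplies that variance by $1+\nu^2$. Heuristically, the required sample size rises from $s\log p$ to $s^{3/2}\log p$. Theorem 2 makes this rigorous for the aggregated procedure.

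### 1.4 Related work

*Thresholds for one fit.* Wainwright (2009) found the sharp threshold for signed support recovery by the Lasso. Jia and Yu (2010) treat the elastic net, and Sørensen et al. (2015) treat the Lasso with measurement error. These results concern one fit and do not bound separation margins. Our first example is a design on which marginal regression beats the Lasso, a possibility studied by Genovese et al. (2012).

*Aggregation.* Bach (2008) showed that, in fixed dimension, intersecting bootstrapped supports at a small penalty removes the need for the irrepresentable condition. Our lower bound has to exclude this mechanism. Faletto and Bien (2022) prove a different failure of Stability Selection, caused by votes being split among proxies. Our sharp upper bound uses the complementary pairs of Shah and Samworth (2013).

*Noise and regularisation.* The link between input noise and ridge regression goes back to Bishop (1995). The scale $\sqrt{\log(p/n)}$ comes from Gaussian polytopes (Gluskin, 1989; Wojtaszczyk, 2010). Koehler et al. (2021) and Wang et al. (2022) study how many independent features absorb noise in minimum-$\ell_1$ interpolation, and the latter obtain the sharp $\ell_1$ cost. Their conclusions concern prediction error. We need the optimality conditions, to an accuracy finer than the effective penalty.

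### 1.5 Organisation of the paper

Section 2 states the results. Section 3 compares 2D-SS with the elastic net on two designs, and Section 4 discusses limitations. The theorems are proved in the appendices.

## 2 Methodology

**Setting.** There are $2n$ independent observations, so our $n$ is the half-sample size $n_1$ of NZM. The rows of the design are $\mathcal N(0,\Sigma)$, where $\Sigma$ is positive definite with unit diagonal. The response is linear, with coefficients $\beta$ and independent $\mathcal N(0,\sigma^2)$ errors $\varepsilon$, where $\sigma>0$. Write
$$S=\operatorname{supp}\beta,\qquad s=|S|<p,\qquad z=\operatorname{sign}(\beta_S),\qquad \beta_{\min}=\min_{j\in S}|\beta_j|.$$
An irrelevant variable is *null* if it is independent of all other variables. Unmarked norms are Euclidean or operator norms.

**Jittered fits.** Let $Y$ be the response of a half-sample, and let $\widetilde X$ be its design plus independent $\mathcal N(0,\nu^2)$ entries. The fit at *level* $(\lambda,\nu)$, with $\lambda>0$ and $\nu\ge0$, is
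$$\hat\beta=\arg\min_b\ \frac1{2n}\|Y-\widetilde Xb\|^2+\lambda\|b\|_1 .$$
Almost surely it is unique and has at most $n$ nonzero entries (Tibshirani, 2013). Its *dual vector* $\psi=(Y-\widetilde X\hat\beta)/(n\lambda)$ satisfies $\widetilde X^\top\psi\in\partial\|\hat\beta\|_1$. We put $\omega^2=1+\nu^2$.

As in NZM, $\nu^2$ may include Gaussian measurement error already present in the data. The lower bounds allow this. The upper bounds assume that all the design noise is injected.

**Procedure.** A *scheme* consists of $M$ fits, with deterministic levels and deterministic weights $w_m\ge0$ that sum to one. The half-samples are drawn independently of the data. The levels, the weights and $M$ may depend on the true model. If fit $m$ selects $\hat S_m$, the frequencies and the *separation margin* are
$$\hat f_j=\sum_{m=1}^Mw_m1\{j\in\hat S_m\},\qquad \hat\gamma=\min_{j\in S}\hat f_j-\max_{l\notin S}\hat f_l .$$
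This covers Stability Selection at a fixed penalty, and 2D-SS with any grid and level-specific penalties. Some threshold on the frequencies returns $S$ if and only if $\hat\gamma>0$.

### 2.1 The Effective Penalty of a Jittered Fit

Suppose that the variables consist of a block $J\supseteq S$ of size $d$ and $N$ null variables. Put $L=\log(N/n)$. For a fit at level $(\lambda,\nu)$, let
$$b=\hat\beta_J,\qquad e=Y-\widetilde X_Jb,\qquad \hat z=\widetilde X_J^\top\psi\in\partial\|b\|_1,$$
and define the risk of $b$ and the *effective penalty* by
$$R=\sigma^2+(\beta_J-b)^\top\Sigma_{JJ}(\beta_J-b)+\nu^2\|b\|^2,\qquad \Lambda=\max\Big\{\lambda,\ \omega\sqrt{2LR/n}\Big\}.$$

**Theorem 1 (Effective penalty).** *Let $\eta,c_0\in(0,1)$, and let the eigenvalues of $\Sigma_{JJ}$ lie in $[c_0,1/c_0]$. There are $C,c>0$, depending only on $\eta$ and $c_0$, such that the following holds if $n\ge Cd$ and $L\ge C$. For each level $(\lambda,\nu)$, with probability at least $1-Ce^{-cn}-Ce^{-cL}$,*
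$$\big\|\Sigma_{JJ}\beta_J-(\Sigma_{JJ}+\nu^2I)b-\Lambda\hat z\big\|\le\eta\Lambda\sqrt d,\tag{1}$$
$$\Big|e^\top\psi-\frac R\Lambda\Big|\le\eta\frac R\Lambda,\qquad \omega\|\psi\|\le\sqrt{2/L}.\tag{2}$$

The proof is in Appendix A. With zero on the right, (1) is the optimality condition of the population elastic net with ridge weight $\nu^2$ and $\ell_1$ weight $\Lambda$. Lowering $\lambda$ below the floor therefore has no first-order effect on these equations. The floor has the form of a square-root Lasso penalty (Belloni et al., 2011).

### 2.2 A Sharp Threshold for the Aggregated Procedure

Now let $\Sigma_{SS}=I_s$. Let $k$ be a single confounder with covariance vector $a=\Sigma_{Sk}$, and let the other $N=p-s-1$ variables be null. Following NZM, put
$$A=a^\top z,\qquad B=a^\top\beta_S .$$
The irrepresentable condition fails if $A>1$. By their Proposition 2, some ridge weight then repairs it, with $\lambda<\beta_{\min}$, exactly when $B<\beta_{\min}$. Call $j\in S$ *weak* if $|\beta_j|=\beta_{\min}$.

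**Assumption 1.** For a fixed $c_0\in(0,1)$, we have $A-1\ge c_0\sqrt s$ and $B\le(1-c_0)\beta_{\min}$, and at least $c_0s$ variables are weak.

For bounded $s$, this says only that $A>1$ and $B/\beta_{\min}<1$ hold with fixed margins. Define
$$\Gamma=s+\frac{\sigma^2}{\beta_{\min}^2}+\frac{(A-1)(\sigma^2+\|\beta\|^2)}{\beta_{\min}(\beta_{\min}-B)}.\tag{3}$$

**Theorem 2 (Sharp threshold).** *Fix $\alpha\in(0,1)$. Consider a sequence of such models that satisfy Assumption 1, with $n/s\to\infty$ and $p/n\to\infty$. All model parameters may vary along the sequence.*

*(a) If $n\le(2-\alpha)\Gamma\log(p/n)$, then every sequence of schemes has $\mathbb E\max(\hat\gamma,0)\to0$. Moreover, $\mathbb P(\hat\gamma>0)\to0$ if $M$ is bounded, or if $s$ is bounded and $\log M=o(\min\{n,\log(p/n)\})$.*

*(b) Suppose also that $p/n^2\to\infty$, $\log s=o(\log p)$ and $\min\{s,|B|/\beta_{\min}\}\le1/c_0$. If $n\ge(2+\alpha)\Gamma\log(p/n)$, then there is a level at which 2D-SS returns $S$ with probability tending to one. This holds with any number of equally weighted complementary pairs and any fixed threshold $\tau\in(1/2,1)$.*

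The proof is in Appendix B. The first two terms of (3) are those of Wainwright's threshold at $\lambda=\beta_{\min}$. The third is the price of the least noise that removes the confounder. In Example 2 of NZM, with $\sigma=1$, the three terms are $5$, $4$ and about $9.2$.

**Remark 1.** The bound on the expected margin in (a) also holds for the frequencies conditional on the data. Below the threshold, the separation assumption of NZM with any fixed margin therefore fails with probability tending to one.

### 2.3 The Worst Case over Repairable Designs

We now allow correlated relevant variables and any number of confounders. In the notation of NZM, let $T=\Sigma_{SS}+\nu^2I$ and
$$\beta^\star_\nu=T^{-1}(\Sigma_{SS}\beta_S-\lambda z),\qquad \theta_\nu=\min_{j\in S}z_j\beta^\star_{\nu,j},\qquad c_\nu=\frac{\|\Sigma_{S^cS}(\beta_S-\beta^\star_\nu)\|_\infty}{\lambda}.$$
Call a model *$c_0$-repairable* if:

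- the eigenvalues of $\Sigma_{SS}$ lie in $[c_0,1/c_0]$;
- $\sigma\le1/c_0$ and $\|\beta\|_\infty\le1/c_0$;
- some $\lambda\in[c_0,1/c_0]$ and $\nu\ge0$ give $c_\nu\le1-c_0$ and $\omega^2\theta_\nu\ge c_0$.

The last condition says that the population elastic net selects $S$ with fixed margins.

**Theorem 3 (General upper bound).** *There is $C=C(c_0)$ with the following property. For every $c_0$-repairable model with $n\ge Cs^{3/2}\log p$, there is a level at which a jittered fit has support $S$ and signs $z$ with probability at least $1-C/p$. Any scheme that uses only this level, thresholded at the largest gap in the frequencies, returns $S$ with probability at least $1-3C/p$.*

The proof is in Appendix C.

## 3 Examples

Here the elastic net with ridge weight $\varrho$ minimises
$$\frac1{2n}\|Y-Xb\|^2+\frac12\|b\|_1+\frac\varrho2\|b\|^2$$
on one half-sample without jitter. We take $\sigma=1$, and $C$ denotes an absolute constant. Both designs have the form of Section 2.2.

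### Example 1: Many Relevant Variables of Similar Size

Let $s\ge160$ be even, and set
$$(\beta_j,a_j)=\Big(1,\frac2{\sqrt{10s}}\Big)\ \text{ for }j\le s/2,\qquad (\beta_j,a_j)=\Big(2,\frac{-1}{\sqrt{10s}}\Big)\ \text{ for }s/2<j\le s.$$
Then $\|a\|=1/2$, so the eigenvalues of $\Sigma$ lie in $[1/2,3/2]$. Also $A=\sqrt{s/40}$ and $B=0$. Assumption 1 holds with $c_0=1/13$. The choice $\lambda=1/2$, $\nu^2=\sqrt s$ shows that the model is $\frac12$-repairable.

**Corollary 1 (The exponent $3/2$ is necessary).** *In this design, let $s$, $n/s$ and $p/n$ tend to infinity. If*
$$n\le\big(\sqrt{5/8}-\alpha\big)s^{3/2}\log(p/n)$$
*for a fixed $\alpha>0$, then the conclusions of Theorem 2(a) hold. For $p\ge s^2$, this covers $n\le\frac16s^{3/2}\log p$. In contrast, the elastic net with $\varrho=200\sqrt s$ selects $S$ with probability at least $1-C/p$ once $n\ge Cs\log p$.*

*Proof.* By (3),
$$2\Gamma=2\{s+1+(A-1)(1+5s/2)\}\sim\sqrt{5/8}\,s^{3/2}.$$
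If $p\ge s^2$ and $n\le s^{3/2}\log p$, then $\log(p/n)\ge(\frac14-o(1))\log p$. Since $\frac14\sqrt{5/8}>\frac16$, both lower bounds follow from Theorem 2.

For the elastic net, put $r=X^\top Y/n$. Its mean is $\Sigma\beta=\beta$, and the response has variance at most $3s$. For $n\ge Cs\log p$, Bernstein's inequality and the Gaussian norm bounds give, with probability at least $1-C/p$,
$$\|r-\beta\|_\infty\le1/8,\qquad \|X_S\|\le2\sqrt n,\qquad \max_l\|X_l\|\le2\sqrt n .$$
Let $b$ be the minimiser restricted to $S$. Comparison with zero gives $\|b\|\le2\|r_S\|/\varrho\le6\sqrt s/\varrho$. Hence $|X_l^\top X_Sb|/n\le1/8$ for all $l$. The residual covariance $X_l^\top(Y-X_Sb)/n$ is thus at least $3/4$ on $S$, and at most $1/4$ in absolute value off $S$. By the optimality conditions, $b$ has no zero entry and extends by zeros to the unrestricted minimiser. ∎

### Example 2: One Strong Variable

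Let $s=3$, $\beta_S=(1,1,H)$ with $H\ge20$, and $a=(\frac23,\frac23,-\frac16)$. Then $A=7/6$ and $B=4/3-H/6$. Assumption 1 holds with $c_0=1/11$, and
$$\Gamma=4+\frac{H^2+3}{H-2}\ge H .$$

**Corollary 2 (A stronger signal can hurt).** *In this design, let $n$ and $p/n$ tend to infinity, with $H$ free to vary. If $n\le(2-\alpha)H\log(p/n)$ for a fixed $\alpha>0$, then the conclusions of Theorem 2(a) hold. For every $H\ge20$, the elastic net with $\varrho=7/(2H)$ selects $S$ with probability at least $1-C/p$ once $n\ge C\log p$.*

*Proof.* The first claim is Theorem 2(a). The elastic-net stationarity equations on $S$, with signs $z$, give
$$\beta_S-b=(X_S^\top X_S/n+\varrho I)^{-1}(\varrho\beta_S+z/2-X_S^\top\varepsilon/n).$$
The residual covariance of variable $l$ is $X_l^\top\{X_S(\beta_S-b)+\varepsilon\}/n$.

With population moments in place of sample moments, every entry of $b$ exceeds $0.4$. The residual covariance is then $4\varrho/\{3(1+\varrho)\}\le0.2$ for the confounder, and zero for the null variables. Since $\|\varrho\beta_S\|\le4$, the signs and the dual bound $1/2$ survive if all entries of $X^\top X_S/n-\Sigma_{\cdot S}$ and $X^\top\varepsilon/n$ are below a small absolute constant in magnitude. Bernstein's inequality gives this for $n\ge C\log p$. ∎

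## 4 Discussion

### 4.1 Summary of the findings

Jittering has two effects in high dimensions. Its mean is a ridge penalty, which can remove a confounder. Its fluctuation raises the floor on the $\ell_1$ penalty, which removes weak variables. In the setting of Theorem 2, formula (3) determines when the first effect can be obtained without the second. The two examples show that the resulting loss relative to the elastic net can be arbitrarily large.

### 4.2 Limitations and future work

A vanishing margin may still be positive. Theorem 2(a) therefore does not exclude recovery with a growing number of fits and a finely placed threshold, outside the ranges of $M$ stated there. The results do not cover $n=O(s)$, levels chosen from the data, or empirical re-standardisation of the columns.

The sharp constant is proved for one confounder and uncorrelated relevant variables. Whether it is attained for $n\ll p\lesssim n^2$ remains open. The upper bounds use levels that depend on the true model.

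## Appendix A: Proof of Theorem 1

We use concentration of Lipschitz functions under the Gaussian and spherical measures. We also use that, for $m\le n$, an $n\times m$ standard Gaussian matrix has all singular values within $\sqrt m+t$ of $\sqrt n$, with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2012, Corollary 5.35).

Constants in $O(\cdot)$ depend only on $c_0$. For vectors, $O(\cdot)$ refers to the Euclidean norm. We write $\Pi$ for Euclidean projection.

**Lemma 1 (The null variables act as a ball).** *Let $G$ be an $n\times N$ standard Gaussian matrix, and put*
$$P=\{x:\|G^\top x\|_\infty\le1\},\qquad L=\log(N/n),\qquad \rho=(2L)^{-1/2}.$$
*Let $V\subset\mathbb R^n$ be a fixed subspace of dimension $D$, and let $\eta\in(0,1)$. There are $C,c>0$, depending only on $\eta$, such that if $L\ge C$ and $n\ge CD$, then with probability at least $1-Ce^{-cn}$, every nonzero $x\in V$ satisfies*
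$$\|\Pi_P(x)-\bar x\|\le\eta\|\bar x\|,\qquad \text{where }\bar x=\min\{1,\rho/\|x\|\}\,x .$$

*Proof.* Put $h=\eta^2/11$.

**Step 1: outer radius.** The polytope $P$ is almost surely bounded. Each vertex solves $G_l^\top x=\pm1$ for $n$ indices $l$. There are at most $2^n\binom Nn\le e^{n(L+2)}$ such candidate points.

Condition on the $n$ columns that define a candidate. If its norm exceeds $(1+h)\rho$, each other column independently excludes it with probability at least
$$\pi=\mathbb P\big(|\mathcal N(0,1)|>\sqrt{2L}/(1+h)\big)\ge cL^{-1/2}e^{-(1-h)L}.$$
For large $L$ we have $(N-n)\pi\ge n(L+3)$. So, with probability at least $1-e^{-n}$, all points of $P$ have norm at most $(1+h)\rho$.

**Step 2: a norm inequality.** With probability at least $1-2e^{-cn}$,
$$\|y\|\le2\|Gy\|/\sqrt n+80\sqrt{L/n}\,\|y\|_1\qquad\text{for all }y\in\mathbb R^N.\tag{4}$$
To see this, let $m=\lfloor n/(200L)\rfloor$. If $m=0$, (4) is trivial. Otherwise $m\ge n/(400L)$, and $\binom Nm\le e^{2mL}\le e^{n/100}$ for large $L$. By a union bound, all $m$-column submatrices of $G$ have singular values in $[\sqrt n/2,3\sqrt n/2]$.

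As in Candès et al. (2006), split $y$ into blocks $y_0,y_1,\dots$ of $m$ coordinates, in decreasing order of magnitude. Then
$$\sum_{i\ge1}\|y_i\|\le\frac{\|y\|_1}{\sqrt m},\qquad \|y_0\|\le\frac{2\|Gy\|}{\sqrt n}+\frac{3\|y\|_1}{\sqrt m}.$$
Adding these gives (4).

**Step 3: points inside the ball.** Fix $x$ with $\|x\|=(1-2h)\rho$. Let $\xi$ be $G^\top x$ soft-thresholded at $1-h$. A standard normal $g$ satisfies $\mathbb E(|g|-t)_+^2\le e^{-t^2/2}$, so
$$\mathbb E\|\xi\|^2\le N\rho^2e^{-(1+2h)L}=n\rho^2e^{-2hL}.$$
Also, $\|\xi\|$ is $\rho$-Lipschitz in $G$. For large $L$, therefore, $\|\xi\|\le h\rho\sqrt n/80$ with probability at least $1-e^{-cn}$. On this event, (4) gives
$$x^\top Gy\le(1-h)\|y\|_1+\|\xi\|\|y\|\le\|y\|_1+h\rho\|Gy\|\qquad\text{for all }y.$$
The support function of $P$ is $v\mapsto\min\{\|y\|_1:Gy=v\}$. Hence $\operatorname{dist}(x,P)\le h\rho$.

Take a union bound over the directions in an $h$-net of the unit sphere of $V$, which has at most $(3/h)^D$ points. This gives $\operatorname{dist}(x,P)\le4h\rho$ for all $x\in V$ of norm $\rho$. Since $P$ is convex and contains zero, $\operatorname{dist}(x,P)\le4h\|x\|$ for all $x\in V$ with $\|x\|\le\rho$. This proves the claim for such $x$.

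**Step 4: points outside the ball.** If $\|x\|>\rho$, monotonicity of $\Pi_P$ gives
$$\bar x^\top\Pi_P(x)\ge\bar x^\top\Pi_P(\bar x)\ge(1-4h)\rho^2.$$
Together with Step 1,
$$\|\Pi_P(x)-\bar x\|^2\le\{(1+h)^2-2(1-4h)+1\}\rho^2\le\eta^2\rho^2.\qquad∎$$

Lemma 1 is not accurate enough for (1), since the part of $\psi$ that matters may be a vanishing fraction of $\psi$. Rotational symmetry gives the finer accuracy at fixed points. The next lemma, a quantitative relative of the convexity lemma (Pollard, 1991), transfers it to the data-dependent solution.

**Lemma 2 (From a net to a ball).** *Let $\Phi$ be a monotone map of a Euclidean space, meaning that $(\Phi(u)-\Phi(v))^\top(u-v)\ge0$ for all $u,v$. Let $\kappa,r>0$ and $h\in(0,1)$. If $\|\Phi(v)-\kappa v\|\le\Delta$ on an $(hr/3)$-net of the ball $\|v\|\le2r$, then $\|\Phi(u)-\kappa u\|\le2\Delta+3h\kappa r$ whenever $\|u\|\le r$.*

*Proof.* Suppose that $x=\Phi(u)-\kappa u\neq0$. Choose a net point $v$ within $hr/3$ of $u+hrx/\|x\|$. Then $\|v-u\|\le4hr/3$, and
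$$\tfrac23hr\|x\|\le x^\top(v-u)\le(\Phi(v)-\kappa u)^\top(v-u)\le\big(\Delta+\tfrac43h\kappa r\big)\tfrac43hr.\qquad∎$$

*Proof of Theorem 1.* Fix a small $h>0$.

**Step 1: rescaling and Gaussian events.** Divide the design, $\lambda$ and $\Lambda$ by $\omega$, and multiply $b$ and $\psi$ by $\omega$, keeping the same symbols. The quantities $e$, $\hat z$ and $R$ are unchanged, and now $\Lambda=\max\{\lambda,\sqrt{2LR/n}\}$.

The null columns form a standard Gaussian matrix $G$. It is independent of $Y$ and of $Z=\widetilde X_J/\omega$. The rows of $Z$ have covariance $\bar T=(\Sigma_{JJ}+\nu^2I)/\omega^2$, whose eigenvalues lie in $[c_0,1/c_0]$.

Write $Y=Zb^\circ+q$ with $b^\circ=\bar T^{-1}\Sigma_{JJ}\beta_J/\omega$. Then $q$ is independent of $Z$ and has i.i.d. Gaussian entries, of variance $s_q^2$ say. Moreover,
$$R=s_q^2+(b^\circ-b)^\top\bar T(b^\circ-b).$$
Apply the singular-value bound to the whitened matrix $[Z,q]$, and Gaussian concentration to $Z^\top q$ given $Z$. With probability at least $1-Ce^{-cn}-Ce^{-cL}$,
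$$\|Z^\top Z/n-\bar T\|\le h,\qquad \|e\|^2/n=(1+O(h))R,\qquad \|Z^\top q/n\|\le hs_q\sqrt{dL/n}.\tag{5}$$
The middle estimate is uniform over all possible values of $b$.

**Step 2: eliminating the null variables.** Condition on $(Z,Y)$. Let $U$ be the column space of $Z$, and put $V=U+\operatorname{span}(Y)$. Almost surely $e_0=Y-\Pi_UY\ne0$, and $e=e_0+u$ with $u\in U$. Define
$$\psi(x)=\Pi_P\big(x/(n\lambda)\big),\qquad \kappa(x)=\min\{1/(n\lambda),\ \rho/\|x\|\}.$$
The optimality conditions for the null coefficients say that $\psi=\psi(e)$. By Lemma 1, with probability at least $1-Ce^{-cn}$,
$$\|\psi(x)-\kappa(x)x\|\le h^2\kappa(x)\|x\|\qquad\text{for all nonzero }x\in V.\tag{6}$$

**Step 3: the component in $U$.** The map $\Phi(v)=\Pi_U\psi(e_0+v)$ is monotone on $U$. Put $t=\sqrt{d/n}$ and $K=2/\sqrt{c_0}$. Since $\|Z^\top\psi\|\le\sqrt d$, (5) gives $\|\Phi(u)\|\le Kt$. We claim that
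$$\Phi(u)=\kappa(e)u+O(ht).\tag{7}$$

Let $\kappa_0=\kappa(e_0)$ and $r=\min\{2Kt/\kappa_0,\ h\|e_0\|\}$. Choose an $(hr/3)$-net of the ball of radius $2r$ in $U$, with at most $(13/h)^d$ points. This net does not depend on $G$.

For a net point $v$, put $x=e_0+v$ and write $\psi(x)=\hat\kappa x+\psi_\perp$ with $\psi_\perp\perp x$. By (6) and $\|v\|\le2h\|e_0\|$,
$$\hat\kappa=(1+O(h))\kappa_0,\qquad \|\psi_\perp\|\le\rho .$$
The law of $G$ is invariant under orthogonal maps that fix $x$. Hence the direction $\vartheta$ of $\psi_\perp$, when it is nonzero, is uniform on the unit sphere of $x^\perp$. We use this fact without conditioning on (6).

The function $\|\Pi_U\vartheta\|$ is $1$-Lipschitz and has mean at most $\sqrt{d/(n-1)}$. For large $L$, it exceeds $ht/\rho$ with probability at most $2e^{-c'h^2dL}$, where $c'$ is absolute. A union bound over the net costs at most $2e^{-cL}$. Outside this event, and on (6), every net point satisfies
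$$\|\Phi(v)-\kappa_0v\|\le O(h)\kappa_0r+ht=O(ht).$$
By Lemma 2, the same order of bound holds for all $\|v\|\le r$.

If $\|u\|\le r$, this gives (7), because $\kappa(e)=(1+O(h))\kappa_0$. If $\|u\|>r$, put $v=ru/\|u\|$. By monotonicity,
$$Kt\ge\Phi(u)^\top v/r\ge\Phi(v)^\top v/r\ge\kappa_0r-O(ht).$$
For small $h$ this excludes $\kappa_0r=2Kt$. So $r=h\|e_0\|$, and $\|e\|\le2\|u\|/h$. Now (6) gives $\|\Phi(u)-\kappa(e)u\|\le2h\kappa(e)\|u\|$. Together with $\|\Phi(u)\|\le Kt$, this proves (7).

**Step 4: passing to the population.** By (5), $1/(n\kappa(e))=(1+O(h))\Lambda$. Multiply (7) by $Z^\top$ and use $Z^\top u=Z^\top e$ to obtain
$$(Z^\top Z/n)(b^\circ-b)+Z^\top q/n=\Lambda\hat z+O(h\Lambda\sqrt d).$$
Since $s_q^2\le R$, (5) gives $\|Z^\top q/n\|\le h\Lambda\sqrt d$. It follows first that $b^\circ-b=O(\Lambda\sqrt d)$, and then that
$$\bar T(b^\circ-b)=\Lambda\hat z+O(h\Lambda\sqrt d).$$
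Also, (5) and (6) give $e^\top\psi=(1+O(h))R/\Lambda$ and $\|\psi\|\le2\rho$. Undoing the rescaling, with $h$ a small multiple of $\eta$, proves (1) and (2). ∎

## Appendix B: Proof of Theorem 2

Rescale the response and the penalties so that $\beta_{\min}=1$, and write $\beta$ for $\beta_S$. Note that $L=\log(p/n)+o(1)$ and $\|a\|\le1$. Assumption 1 gives
$$1\le\sqrt s=O(A-1),\qquad 1+|B|=O(1-B).\tag{8}$$

**Step 1: the fit without the confounder.** Fix a level. Consider the *reduced fit*, in which column $k$ is deleted, and let $b,e,\hat z,\psi,R,\Lambda$ refer to it, with $J=S$. By uniqueness, the full fit omits $k$ if and only if $|\widetilde X_k^\top\psi|\le1$. In that case the two fits agree.

Work on the event of Theorem 1, and define afresh
$$u=(\beta-\omega^2b)/\Lambda,\qquad Q=\sigma^2+\nu^2(\sigma^2+\|\beta\|^2).$$
Let $\operatorname{clip}$ denote projection onto $[-1,1]^s$. We have $\hat z=\operatorname{clip}(\omega^2b/\Lambda+\hat z)$ and $\beta/\Lambda=\omega^2b/\Lambda+u$. So (1) gives
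$$\|u-\hat z\|\le\eta\sqrt s,\qquad \|\hat z-\operatorname{clip}(\beta/\Lambda)\|\le\eta\sqrt s.\tag{9}$$
Expanding the squares shows that $\omega^2R=Q+\Lambda^2\|u\|^2$. By the definition of $\Lambda$,
$$\frac n{2L}\ge\frac Q{\Lambda^2}+\|u\|^2,\qquad\text{with equality if }\Lambda>\lambda.\tag{10}$$

**Step 2: the score of the confounder.** Let
$$q=Y-\widetilde X_S\beta/\omega^2=e-\Lambda\widetilde X_Su/\omega^2.$$
This vector is independent of $\widetilde X_S$, and its entries have variance $Q/\omega^2$. By (2) and (9), for some $|\eta'|\le\eta$,
$$\omega^2q^\top\psi=(1+\eta')\Big(\frac Q\Lambda+\Lambda\|u\|^2\Big)-\Lambda u^\top\hat z=(1+\eta')\frac Q\Lambda+O(\eta\Lambda s).\tag{11}$$
Gaussian regression gives
$$\widetilde X_k=\widetilde X_Sa/\omega^2+(\nu^2B/Q)\,q+g.$$
Here $g$ is independent of the data used by the reduced fit, and has i.i.d. centred Gaussian entries of variance at most $\omega^2$. By (2), $|g^\top\psi|\le\eta$ outside an event of probability at most $2e^{-\eta^2L/4}$. Also $|\nu^2B/Q|\le1/\|\beta\|\le1/\sqrt s$. Therefore
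$$\omega^2\widetilde X_k^\top\psi=a^\top\hat z+(1+\eta')\frac{\nu^2B}\Lambda+O(\eta\Lambda\sqrt s+\eta\omega^2).\tag{12}$$
Call the intersection of these events $\mathcal E$. Its probability is at least $1-Ce^{-cn}-Ce^{-cL}$, with constants that do not depend on the level.

**Step 3: proof of (a).** Choose $h$ small in terms of $\alpha$ and $c_0$, and let $\eta\le h$. Suppose that $\mathcal E$ holds, that $k$ is not selected, and that $\Lambda\le1+h$.

By (9), both $\hat z$ and $u$ lie within $3h\sqrt s$ of $z$. Since $\widetilde X_k^\top\psi\le1$, (12) gives
$$A-1-O(h\sqrt s)\le\frac{\nu^2}\Lambda\big\{(1+O(h))\Lambda-(1+\eta')B\big\}.$$
By (8), this implies
$$\nu^2\ge(1-O(h))\frac{(A-1)\Lambda}{1-B}.$$
Substituting in (10),
$$\frac n{2L}\ge\frac{\sigma^2}{\Lambda^2}+(1-O(h))\frac{(A-1)(\sigma^2+\|\beta\|^2)}{\Lambda(1-B)}+(1-3h)^2s\ge(1-O(h))\Gamma .$$
For small $h$, this eventually contradicts $n\le(2-\alpha)\Gamma\log(p/n)$.

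Thus, on $\mathcal E$, a fit that omits $k$ has $\Lambda>1+h$. Each weak variable $j$ that it selects has $|\hat z_j|=1$ and $|\beta_j|/\Lambda\le1-h/2$. By (9), there are at most $4\eta^2s/h^2$ such variables.

Let $F_m$ be zero if fit $m$ selects $k$, and otherwise the fraction of the weak variables that it selects. We have shown that, uniformly over levels,
$$\mathbb EF_m\le\frac{4\eta^2}{c_0h^2}+Ce^{-cn}+Ce^{-cL}.$$
Since $\eta$ is arbitrary, $\max_m\mathbb EF_m\to0$. Bounding the minimum frequency on $S$ by the average over the weak variables gives $\hat\gamma\le\sum_mw_mF_m$. This proves the first claim. Taking conditional expectations of the same comparison proves Remark 1.

If $\hat\gamma>0$, every weak variable is selected by some fit that omits $k$. Hence $\sum_mF_m\ge1$, and Markov's inequality settles the case of bounded $M$. For bounded $s$, fix $\eta$ with $4\eta^2s/h^2<1$. Then $F_m=0$ on the event $\mathcal E$ of fit $m$, so
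$$\mathbb P(\hat\gamma>0)\le CM(e^{-cn}+e^{-cL})\to0.$$

**Step 4: the level for (b).** Choose $h$ small in terms of $\alpha$ and $c_0$, and then $\eta$ much smaller than $h$. Set
$$\lambda=1-h,\qquad \nu^2=(1+h)\frac{(A-1)\lambda}{\lambda-B}.$$
If $\Lambda>\lambda$ on $\mathcal E$, then (10) gives
$$n/(2L)\le Q/\lambda^2+(1+\eta)^2s\le(1+O(h))\Gamma,$$
contrary to the hypothesis. Hence $\Lambda=\lambda$ and $\|\hat z-z\|\le\eta\sqrt s$.

By (8), $\nu^2(1+|B|)=O(A-1)$. Also $A+\nu^2B/\lambda=\omega^2-h(A-1)$. So (12) becomes
$$\widetilde X_k^\top\psi=1-(h+O(\eta))\frac{A-1}{\omega^2}.$$
If $s\le1/c_0$, then $A=O(1)$. If $|B|\le1/c_0$, then $A-1=O(\nu^2)$. In both cases $A-1=O(\omega^2)$, so the score lies in $(0,1)$ and $k$ is omitted on $\mathcal E$.

**Step 5: the relevant variables.** Since $\lambda-B\le2\|\beta\|$, we have $Q\ge\nu^2\|\beta\|^2\ge c_0s/4$. Thus (11) gives
$$\omega^2q^\top\psi/Q=(1+O(\eta))/\lambda .$$
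For $j\in S$, put $g_j=\widetilde X_j-\omega^2\beta_jq/Q$. Its entries have variance $\omega^2(1+\beta_j^2/Q)=O(\omega^2\beta_j^2)$. It is uncorrelated with $Y$ and with every other column of the reduced design, and hence independent of them.

Let $\psi^{(j)}$ be the dual vector after deleting both $k$ and $j$. Let $\zeta_j$ be $g_j^\top\psi^{(j)}$ divided by its conditional standard deviation, so that $\zeta_j$ is standard normal. If $\mathcal E$ holds and the reduced fit omits $j$, then $\psi=\psi^{(j)}$. By (2),
$$1\ge|\widetilde X_j^\top\psi|\ge|\beta_j|\Big\{\frac{1-O(\eta)}{1-h}-O\big(|\zeta_j|/\sqrt L\big)\Big\}.$$
Since $|\beta_j|\ge1$, this forces $|\zeta_j|\ge ch\sqrt L$. The probability that this happens for some $j$ is at most $2se^{-c^2h^2L/2}$. It tends to zero, because eventually $L\ge\frac12\log p$, while $\log s=o(\log p)$.

**Step 6: aggregation.** Each fit contains $S$ and omits $k$ with probability tending to one. By Markov's inequality, $\min_{j\in S}\hat f_j\to1$ and $\hat f_k\to0$ in probability.

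The null variables are exchangeable, so a fit selects each with probability at most $n/N$. We now use the argument of Shah and Samworth (2013). If $\hat f_l\ge\tau$, then both halves select $l$ in at least a fraction $2\tau-1$ of the pairs. The two halves of a pair are independent. The expected number of null variables that reach the threshold is therefore at most
$$\frac{N(n/N)^2}{2\tau-1}\to0.\qquad∎$$

## Appendix C: Proof of Theorem 3

Here $C$ denotes constants that depend only on $c_0$, and $\ell=\log p$. For $k\notin S$, put $a_k=\Sigma_{kS}$. Since $a_k\Sigma_{SS}^{-1}a_k^\top\le1$, we have $\|a_k\|\le C$.

**Step 1: noise variance of order $\sqrt s$ is enough.** If $\nu^2\ge K\sqrt s$, then $\|\beta^\star_\nu\|\le C/K$, and
$$\big\|\omega^2\beta^\star_\nu-(\Sigma_{SS}\beta_S-\lambda z)\big\|=\|(I-\Sigma_{SS})\beta^\star_\nu\|\le C/K.$$
So $c_\nu$ and $\omega^2\theta_\nu$ vary by at most $C/K$ over this range. Taking $K$ large, we may assume that
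$$\omega^2\le C\sqrt s,\qquad c_\nu\le1-c_0/2,\qquad \omega^2\theta_\nu\ge c_0/2 .$$

**Step 2: the exact representation.** We use Theorem 8 of NZM, which states the following for $n>s$. Put
$$s_q^2=\sigma^2+\nu^2\beta_S^\top\Sigma_{SS}T^{-1}\beta_S,\qquad \mu_k=\nu^2a_kT^{-1}\beta_S .$$
Take four independent objects: an $n\times s$ standard Gaussian matrix $Z$, a vector $\xi\sim\mathcal N(0,I_s)$, a variable $\Upsilon\sim\chi^2_{n-s}$, and a centred Gaussian vector $(g_k)_{k\notin S}$ with positive semidefinite covariance
$$\Sigma_{S^cS^c}+\nu^2I-\Sigma_{S^cS}T^{-1}\Sigma_{SS^c}-\mu\mu^\top/s_q^2 .$$
Let $W=Z^\top Z/n$, $\widehat T=T^{1/2}WT^{1/2}$ and $\varphi=s_q\widehat T^{-1/2}\xi/\sqrt n$, and define
$$\tilde\beta=\beta^\star_\nu+\varphi-\lambda(\widehat T^{-1}-T^{-1})z,$$
$$\tilde z_k=a_kT^{-1}z+\mu_k\Big(\frac{\varphi^\top z}{s_q^2}+\frac\Upsilon{\lambda n}\Big)+\Big(\frac{z^\top\widehat T^{-1}z}n+\frac{s_q^2\Upsilon}{\lambda^2n^2}\Big)^{1/2}g_k .$$
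Then the fit has support $S$ and signs $z$ with probability at least $\mathbb P(\operatorname{sign}\tilde\beta=z,\ \|\tilde z\|_\infty<1)$.

**Step 3: fluctuations.** We have $s_q^2\le Cs$ and $|\mu_k|\le C\sqrt s$. The covariance above shows that $|\mu_k|\le\omega s_q$ and $\operatorname{Var}g_k\le\omega^2$. Put $\Delta=s/n+\sqrt{\ell/n}$. With probability at least $1-C/p$,
$$\|\widehat T^{-1}\|\le C/\omega^2,\qquad \max_k|g_k|\le C\omega\sqrt\ell,\qquad |\Upsilon/n-1|\le C\Delta,$$
$$\|\varphi\|_\infty\le\frac{Cs_q}\omega\sqrt{\ell/n},\qquad |\varphi^\top z|\le\frac{Cs_q}\omega\sqrt{s\ell/n}.$$
For a fixed unit vector $v$, the variable $n/(v^\top W^{-1}v)$ is $\chi^2_{n-s+1}$. Hence $|v^\top(W^{-1}-I)v|\le C\Delta$ with probability at least $1-Cp^{-2}$. Polarise with the unit vectors parallel to $T^{-1/2}z$ and to each column of $T^{-1/2}$. A union bound gives, with probability at least $1-C/p$,
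$$\|(\widehat T^{-1}-T^{-1})z\|_\infty\le C\sqrt s\,\Delta/\omega^2 .$$

Since $c_\nu=\max_k|a_kT^{-1}z+\mu_k/\lambda|$, these bounds imply
$$\max\big\{\|\tilde z\|_\infty-c_\nu,\ \omega^2\|\tilde\beta-\beta^\star_\nu\|_\infty\big\}\le C\Big(\frac{s^{3/2}}n+\omega\sqrt{\frac{s\ell}n}\Big).$$
By Step 1, the right-hand side is below $c_0/2$ once $n$ is a large multiple of $s^{3/2}\ell$. This proves the first claim.

**Step 4: the largest gap.** By Markov's inequality, the fits that do not return $S$ have total weight below $1/3$ with probability at least $1-3C/p$. On that event, all frequencies on $S$ exceed $2/3$ and all others are below $1/3$. The largest gap therefore separates $S$ from its complement. ∎
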